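# The distance between subdifferentials of arbitrary functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f,g$ be arbitrary $(-\infty,+\infty]$-valued functions on a real normed linear space $X$, finite at $x$ and $y$ respectively. We express the distance between Ioffe's $G$-subdifferentials $\partial f(x)$ and $\partial g(y)$ exactly by difference quotients of $f$ and $g$. For convex functions these are the usual subdifferentials, so both convexity and continuity are removed from the hypotheses under which Veselý obtained such a formula. Criteria for $\partial f(x)\cap\partial g(y)\neq\emptyset$ and for $x^*\in\partial f(x)$ follow. The formula uses finitely many slightly perturbed directions at a time. For convex functions one perturbed direction at a time suffices. The perturbation can be sent to zero in each direction separately, for all lower semicontinuous convex functions with nonempty subdifferentials, if and only if $X$ is reflexive.

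*Keywords:* approximate subdifferential, limiting subdifferential, convex function, difference quotient, reflexive space

*Classification:* Primary 49J52; Secondary 26B25, 46B10

Throughout, $X\ne\{0\}$ is a real normed linear space, not necessarily complete, and $B$ is its closed unit ball. The functions $f,g:X\to(-\infty,+\infty]$ are finite at the points $x$ and $y$ respectively. A function given only near the point in question is extended by $+\infty$. We equip $X\times\mathbf R$ with the norm $\|h\|+|\alpha|$, put $\bar p=(x,f(x))$ and $\bar q=(y,g(y))$, and write $d_f$ for the distance function of the epigraph $\operatorname{epi}f$.

Let $\varphi$ be a Lipschitz function on a normed space $Z$. Its *approximate subdifferential* $\partial_A\varphi(z)$ consists of the functionals $z^*\in Z^*$ with the following property: for every finite-dimensional subspace $M\subset Z$ and every $\varepsilon>0$ there is $p\in Z$ such that $\|p-z\|<\varepsilon$ and

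$$\varphi(p+h)-\varphi(p)\ge\langle h,z^*\rangle-\varepsilon\|h\|\quad\text{for all sufficiently small }h\in M.\tag{1}$$

This set is bounded and weak\*-closed, hence weak\*-compact. The *subdifferential* of $f$ at $x$ is

$$\partial f(x)=\bigcup_{\lambda>0}\partial^\lambda f(x),\qquad \partial^\lambda f(x)=\{x^*\in X^*\mid (x^*,-1)\in\partial_A(\lambda d_f)(\bar p)\}.$$

This is Ioffe's $G$-subdifferential, in the version without weak\* closure (the "nucleus" of [4]; see also [5]). It is usually considered for lower semicontinuous functions on Banach spaces, but the definition needs neither assumption.

For convex $f$ it is the subdifferential of convex analysis. Indeed, for convex $\varphi$ the inequality (1) extends to all $h\in M$, which shows that $\partial_A\varphi$ is the usual subdifferential. The sets $\partial_A(\lambda d_f)(\bar p)$ therefore fill the normal cone of $\operatorname{epi}f$ at $\bar p$. Two further identifications are known, although our proofs do not use them. For a locally Lipschitz function on a Banach space, $\partial f=\partial_Af$ [4]. For a lower semicontinuous function on a weakly compactly generated Asplund space, in particular on a reflexive space, $\partial f$ is the limiting subdifferential of Mordukhovich [9, Section 9].

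We are interested in the number

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\inf\{\|x^*-y^*\|\mid x^*\in\partial f(x),\ y^*\in\partial g(y)\},$$

with $\inf\emptyset=+\infty$. For functions that are convex and continuous near $x$ and $y$, Veselý [13, Theorem 2] proved that it equals

$$\sup_{\|v\|=1}\ \liminf_{s,t\to0+}\left|\frac{f(x+tv)-f(x-sv)}{t+s}-\frac{g(y+sv)-g(y-tv)}{s+t}\right|.\tag{2}$$

The other closely related results concern $g=0$. For a lower semicontinuous convex function on a Banach space, $\operatorname{dist}(\partial f(x),0)$ is the slope of $f$ at $x$, that is, its maximal rate of descent (Simons [12]). For a lower semicontinuous function on $\mathbf R^n$, it is the lower limit of the slopes at nearby points of the graph (see [5] and [2, Section 2.1]). Kruger [8] studied related constants, defined by the decrease of $f$ on small balls. These nonconvex quantities fail to give the distance in every infinite-dimensional space, already for Lipschitz functions; see the proof of Theorem 4.

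Our purpose is to give a formula that requires no assumption on $X$, $f$ or $g$. For $\delta\ge0$, $t>0$, $v\in X$ and points $x',y'$ with $f(x'),g(y')$ finite, put

$$Q_\delta(x',y',t,v)=\sup_{u,w\in v+\delta B}\left[\frac{f(x')-f(x'+tu)}{t}+\frac{g(y')-g(y'-tw)}{t}\right].$$

This measures the joint descent of $f$ and $g$ in nearly opposite directions. Define

$$\Lambda(\delta)=\sup_{F}\ \liminf_{\substack{x'\to_f x,\ y'\to_g y\\ t\to0+}}\ \max_{v\in F}\ Q_\delta(x',y',t,v),\tag{3}$$

where $F$ runs over the nonempty finite subsets of $B$. Here $x'\to_f x$ means $(x',f(x'))\to\bar p$, and $x'=x$ is allowed; similarly for $y'$. The function $\Lambda$ is nondecreasing, and the choice $F=\{0\}$ shows that $\Lambda\ge0$. Theorem 2 states that

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\lim_{\delta\to0+}\Lambda(\delta).$$

In infinite dimensions we know of no earlier formula of this kind for the $G$-subdifferential or the limiting subdifferential, even when $g=0$. The perturbation of directions in (3) is taken from Rockafellar's generalized directional derivative [10], and the reduction to finite-dimensional subspaces is Ioffe's idea [4].

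After some corollaries we return to convex functions, where the formula simplifies and yields (2) in the continuous case. We close by showing that several natural simplifications of the formulas fail in general.

The first step is to extract information on difference quotients from a single subgradient.

**Theorem 1.** *Let $x^*\in\partial^\lambda f(x)$, let $F\subset B$ be finite, and let $\delta\ge0$, $0<\varepsilon<1$. Then for every sufficiently small $t>0$ there is $x'\in X$ such that $\|(x',f(x'))-\bar p\|<\varepsilon$ and*

$$\frac{f(x')-f(x'+tu)}{t}\le-\langle v,x^*\rangle+\lambda\delta+\varepsilon\quad\text{whenever }v\in F,\ u\in v+\delta B.$$

**Proof:** We may assume $0\in F$. Put $L=\operatorname{span}F$, $C=\|x^*\|+\lambda\delta+1$ and $\eta=\varepsilon/(C+3)\le\varepsilon/4$. By (1) there are $p\in X\times\mathbf R$ and $\rho>0$ such that $\|p-\bar p\|<\eta$ and

$$\lambda d_f\big(p+(l,\beta)\big)-\lambda d_f(p)\ge\langle l,x^*\rangle-\beta-\eta(\|l\|+|\beta|)\tag{4}$$

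whenever $l\in L$ and $\|l\|+|\beta|\le\rho$. Let $0<t<\min\{1/4,\lambda,\rho/(1+C)\}$, and choose $(x',a)\in\operatorname{epi}f$ with

$$\lambda\|p-(x',a)\|\le\lambda d_f(p)+\eta t.$$

For $v\in F$ and $u\in v+\delta B$, put $b=\langle v,x^*\rangle-\lambda\|u-v\|-\varepsilon$, so that $|b|\le C$. We claim that

$$f(x'+tu)>a+tb.\tag{5}$$

Otherwise $(x'+tu,a+tb)\in\operatorname{epi}f$, and hence

$$\lambda d_f\big(p+t(v,b)\big)-\lambda d_f(p)\le \eta t+\lambda t\|u-v\|.$$

By (4), the left-hand side is at least $t\big(\lambda\|u-v\|+\varepsilon-\eta(1+C)\big)$. This gives $\varepsilon\le\eta(C+2)$, a contradiction.

Since $f(x')\le a$, the required inequality follows from (5). For $u=v=0$, (5) gives $f(x')>a-\varepsilon t$. As $d_f(p)<\eta$ and $t<\lambda$, we have $\|(x',a)-\bar p\|<3\eta$. Therefore $\|(x',f(x'))-\bar p\|<3\eta+\varepsilon t<\varepsilon$. $\square$

Two standard tools are needed for the opposite direction. Recall that $z^*$ is a *Fréchet subgradient* of $\varphi$ at $z$ if $\varphi(z+h)-\varphi(z)\ge\langle h,z^*\rangle-o(\|h\|)$ as $h\to0$.

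**Lemma 1.** *Let $\varphi_1,\dots,\varphi_n$ be Lipschitz functions on a finite-dimensional normed space whose sum has a local minimum at $z$, and let $\varepsilon>0$. Then there are points $z_i$ with $\|z_i-z\|<\varepsilon$ and Fréchet subgradients $z_i^*$ of $\varphi_i$ at $z_i$ such that $\|z_1^*+\dots+z_n^*\|<\varepsilon$.*

**Proof:** By Fermat's rule and the sum rule for Lipschitz functions [11, Theorem 10.1 and Corollary 10.9], zero is a sum of limiting subgradients of the $\varphi_i$ at $z$. By definition, each of them is a limit of Fréchet subgradients at points tending to $z$. $\square$

The second tool is a weak form of Ekeland's principle [3]. Because an error $\sigma$ is allowed, it needs neither completeness nor semicontinuity.

**Lemma 2.** *Let $S$ be a subset of a linear space with a norm $N$, and let $0\in S$. Let $\theta:S\to\mathbf R$ satisfy $\theta(0)=0$ and $\theta\ge-c$ for some real $c$. Then for every $\sigma>0$ there is $m_0\in S$ such that $N(m_0)\le c$ and*

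$$\theta(m)+N(m-m_0)\ge\theta(m_0)-\sigma\quad\text{for all }m\in S.$$

**Proof:** The set $T=\{m\in S\mid\theta(m)+N(m)\le0\}$ contains $0$. Choose $m_0\in T$ with $\theta(m_0)<\inf_T\theta+\sigma$. Then $N(m_0)\le-\theta(m_0)\le c$. If some $m\in S$ violated the asserted inequality, the triangle inequality would give $m\in T$. At the same time $\theta(m)<\theta(m_0)-\sigma<\inf_T\theta$, which is impossible. $\square$

**Theorem 2.** *Let $X$ be a real normed linear space, and let $f,g:X\to(-\infty,+\infty]$ be arbitrary functions, finite at $x$ and $y$ respectively. Then*

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\lim_{\delta\to0+}\ \sup_{\substack{F\subset B\\ F\text{ finite}}}\ \liminf_{\substack{x'\to_f x,\ y'\to_g y\\ t\to0+}}\ \max_{v\in F}\ Q_\delta(x',y',t,v).\tag{6}$$

*More precisely, the following assertions hold for every $\delta>0$.*

(i) *If $x^*\in\partial^\lambda f(x)$ and $y^*\in\partial^\mu g(y)$, then $\Lambda(\delta)\le\|x^*-y^*\|+(\lambda+\mu)\delta$.*

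(ii) *If $\Lambda(\delta)<r<+\infty$ and $\lambda\ge\max\{2,2r/\delta\}$, then there are $x^*\in\partial^\lambda f(x)$ and $y^*\in\partial^\lambda g(y)$ with $\|x^*-y^*\|\le r$.*

**Proof:** By (i), the limit in (6) does not exceed the distance. By (ii), the distance does not exceed $\Lambda(\delta)$ for any $\delta>0$. So it suffices to prove (i) and (ii).

(a) To prove (i), fix $F$ and $\varepsilon\in(0,1)$. Apply Theorem 1 to $f,x^*,F$ and to $g,y^*,-F$, with the same small $t<\varepsilon$. We obtain $x',y'$ such that $(x',f(x'))$ and $(y',g(y'))$ lie within $\varepsilon$ of $\bar p$ and $\bar q$, and

$$Q_\delta(x',y',t,v)\le\langle v,y^*-x^*\rangle+(\lambda+\mu)\delta+2\varepsilon\quad\text{for all }v\in F.$$

Since $\varepsilon$ and $F$ are arbitrary, (i) follows.

(b) We turn to (ii). Choose $r_0$ with $\Lambda(\delta)<r_0<r$ and put $R=2r/\delta$. Until the end of (c), fix a finite-dimensional subspace $L\subset X$ and $\varepsilon\in(0,1)$. On the space of all $m=(l,h,k,\alpha,\beta)\in L\times X\times X\times\mathbf R\times\mathbf R$ consider the norm

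$$N(m)=\max\{r\|l\|,\ R\|h-l\|,\ R\|k-l\|,\ \varepsilon|\alpha|,\ \varepsilon|\beta|\}.$$

Both $\|(h,\alpha)\|$ and $\|(k,\beta)\|$ are at most $KN(m)$, where $K=1/r+1/R+1/\varepsilon$.

Let $F$ be a finite $\delta/2$-net in $B\cap L$. By (3) there are $x',y'$ and $t>0$ such that

$$\|(x',f(x'))-\bar p\|<\varepsilon,\qquad\|(y',g(y'))-\bar q\|<\varepsilon,\qquad Krt<\varepsilon,$$

and $Q_\delta(x',y',t,v)<r_0$ for all $v\in F$. Put

$$S=\{m\mid N(m)\le rt,\ (x'+h,f(x')+\alpha)\in\operatorname{epi}f,\ (y'-k,g(y')+\beta)\in\operatorname{epi}g\}.$$

Then $0\in S$. If $m\in S$, then $l/t\in B\cap L$, and both $h/t$ and $k/t$ lie within $\delta/2$ of $l/t$. Hence both belong to $v+\delta B$ for some $v\in F$, and consequently

$$\theta(m):=\alpha+\beta\ge f(x'+h)-f(x')+g(y'-k)-g(y')\ge-r_0t.$$

Choose $\tau\in(0,\varepsilon)$ with $(r+R+2)\tau\le(r-r_0)t$. Lemma 2, applied with $c=r_0t$ and $\sigma=\varepsilon\tau/2$, gives $m_0=(l_0,h_0,k_0,\alpha_0,\beta_0)\in S$ with $N(m_0)\le r_0t$. The points

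$$p_0=(x'+h_0,f(x')+\alpha_0)\in\operatorname{epi}f,\qquad q_0=(y'-k_0,g(y')+\beta_0)\in\operatorname{epi}g$$

satisfy $\|p_0-\bar p\|<2\varepsilon$ and $\|q_0-\bar q\|<2\varepsilon$. Whenever

$$N(m)\le(r-r_0)t,\qquad p_0+(h,\alpha)\in\operatorname{epi}f,\qquad q_0+(-k,\beta)\in\operatorname{epi}g,\tag{7}$$

we have $m_0+m\in S$, and therefore

$$\alpha+\beta+N(m)\ge-\varepsilon\tau/2.\tag{8}$$

(c) On the finite-dimensional space of all $z=(l,a,b)\in L\times\mathbf R\times\mathbf R$, with the norm $\|l\|+|a|+|b|$, define the Lipschitz functions

$$\begin{aligned}
\varphi_1(z)&=\lambda d_f\big(p_0+(l,a)\big),\\
\varphi_2(z)&=\lambda d_g\big(q_0+(-l,b)\big),\\
\varphi_3(z)&=a+b+(r+\varepsilon)\|l\|+2\varepsilon(|a|+|b|).
\end{aligned}$$

Their sum $\Phi$ vanishes at $0$. We show that it is positive on the sphere of radius $\tau$.

Let $\|z\|=\tau$. Since $p_0\in\operatorname{epi}f$, the number $d_f(p_0+(l,a))$ is the infimum of $\|h-l\|+|\alpha-a|$ over the pairs $(h,\alpha)$ satisfying

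$$p_0+(h,\alpha)\in\operatorname{epi}f,\qquad\|h-l\|+|\alpha-a|\le\tau.$$

In the same way, $d_g(q_0+(-l,b))$ is the infimum of $\|k-l\|+|\beta-b|$ over the pairs $(k,\beta)$ satisfying

$$q_0+(-k,\beta)\in\operatorname{epi}g,\qquad\|k-l\|+|\beta-b|\le\tau.$$

For any two such pairs, $m=(l,h,k,\alpha,\beta)$ satisfies $N(m)\le\max\{r,R,2\}\tau$, so (7) holds. Using (8), $\lambda\ge R$ and $\lambda\ge1+\varepsilon$, we get

$$\begin{aligned}
-\varepsilon\tau/2&\le\alpha+\beta+r\|l\|+R\|h-l\|+R\|k-l\|+\varepsilon(|\alpha|+|\beta|)\\
&\le a+b+r\|l\|+\varepsilon(|a|+|b|)\\
&\qquad+\lambda\big(\|h-l\|+|\alpha-a|\big)+\lambda\big(\|k-l\|+|\beta-b|\big).
\end{aligned}$$

Passing to the infima gives $\Phi(z)-\varepsilon\|z\|\ge-\varepsilon\tau/2$, so $\Phi(z)>0$.

Thus the minimum of $\Phi$ over the compact ball $\|z\|\le\tau$ is attained at an interior point. Lemma 1 provides Fréchet subgradients of $\varphi_1,\varphi_2,\varphi_3$, at points of norm less than $2\varepsilon$, whose sum has norm less than $\varepsilon$. As $\varphi_1$ does not depend on $b$ and $\varphi_2$ does not depend on $a$, these subgradients have the form

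$$(\xi,s,0),\qquad(-\zeta,0,s'),\qquad(\chi,\gamma,\gamma'),$$

with $\xi,\zeta,\chi\in L^*$. The definitions of the $\varphi_i$ give $\|\xi\|,\|\zeta\|\le\lambda$, $\|\chi\|\le r+\varepsilon$ and $|\gamma-1|,|\gamma'-1|\le2\varepsilon$. Hence

$$\|\xi-\zeta\|\le r+2\varepsilon,\qquad|s+1|\le3\varepsilon,\qquad|s'+1|\le3\varepsilon.\tag{9}$$

Moreover, there is a point $p$ with $\|p-\bar p\|<4\varepsilon$ such that $(\xi,s)$ is a Fréchet subgradient at $0$ of the restriction of $\lambda d_f(p+\cdot)$ to $L\times\mathbf R$. The same holds for $(\zeta,s')$ and $\lambda d_g(q+\cdot)$, for some $q$ with $\|q-\bar q\|<4\varepsilon$.

(d) Extend $\xi$ and $\zeta$ to functionals $x^*_{L,\varepsilon},y^*_{L,\varepsilon}\in X^*$ of norm at most $\lambda$. Direct the pairs $(L,\varepsilon)$ by increasing $L$ and decreasing $\varepsilon$. Since $\lambda$ does not depend on $(L,\varepsilon)$, the net $(x^*_{L,\varepsilon},y^*_{L,\varepsilon})$ has a weak\* cluster point $(x^*,y^*)$. Every $v\in X$ eventually belongs to $L$, so (9) gives $\|x^*-y^*\|\le r$.

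Let $M\subset X\times\mathbf R$ be a finite-dimensional subspace, and let $\eta>0$. Take a finite-dimensional $L_0\subset X$ with $M\subset L_0\times\mathbf R$. There is an index $(L,\varepsilon)$ such that

$$L\supset L_0,\qquad\varepsilon<\eta/6,\qquad\|(x^*_{L,\varepsilon}-x^*)|_{L_0}\|<\eta/2.$$

On $M$, the corresponding functional $(\xi,s)$ differs from $(x^*,-1)$ by less than $\eta/2$ in norm. The corresponding point $p$ therefore satisfies $\|p-\bar p\|<\eta$ and

$$\lambda d_f(p+h)-\lambda d_f(p)\ge\langle h,(x^*,-1)\rangle-\eta\|h\|$$

for all small $h\in M$. This shows that $x^*\in\partial^\lambda f(x)$. The same argument gives $y^*\in\partial^\lambda g(y)$. $\square$

Unbounded subdifferentials can be disjoint and yet have distance zero. Whether they intersect is decided by the rate of convergence in (6).

**Corollary 1.** *In the setting of Theorem 2, $\partial f(x)\cap\partial g(y)\ne\emptyset$ if and only if $\Lambda(\delta)=O(\delta)$ as $\delta\to0+$.*

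**Proof:** Necessity follows from (i). Conversely, suppose $\Lambda(\delta)<c\delta$ for all small $\delta>0$. Apply (ii) with $r=c\delta$ and the fixed number $\lambda=\max\{2,2c\}$. It shows that $\partial^\lambda f(x)$ and $\partial^\lambda g(y)$ have distance zero. Both sets are weak\*-compact, so they intersect. $\square$

**Corollary 2.** *Let $f:X\to(-\infty,+\infty]$ be finite at $x$, let $x^*\in X^*$, and put*

$$\Gamma(\delta)=\sup_{\substack{F\subset B\\ F\text{ finite}}}\ \liminf_{\substack{x'\to_f x\\ t\to0+}}\ \sup_{u\in F+\delta B}\left[\langle u,x^*\rangle-\frac{f(x'+tu)-f(x')}{t}\right].$$

*Then $\operatorname{dist}(\partial f(x),x^*)=\lim_{\delta\to0+}\Gamma(\delta)$. Moreover, $x^*\in\partial f(x)$ if and only if $\Gamma(\delta)=O(\delta)$ as $\delta\to0+$.*

**Proof:** For $g=x^*$ we have $\partial g(y)=\{x^*\}$ and $\Gamma(\delta)\le\Lambda(\delta)\le\Gamma(\delta)+2\delta\|x^*\|$. Now use Theorem 2 and Corollary 1. $\square$

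For $f$ Lipschitz near $x$, the Clarke subdifferential $\partial_Cf(x)$ is the weak\*-compact convex set with support function

$$f^\circ(x,v)=\limsup_{x'\to x,\ t\to0+}\frac{f(x'+tv)-f(x')}{t}$$

(see [1]). The next corollary explains why several directions must be tested together: a single direction sees only the Clarke subdifferentials.

**Corollary 3.** *If $f$ and $g$ are Lipschitz near $x$ and $y$ respectively, then*

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\sup_{\substack{F\subset B\\ F\text{ finite}}}\ \liminf_{\substack{x'\to x,\ y'\to y\\ t\to0+}}\ \max_{v\in F}\left[\frac{f(x')-f(x'+tv)}{t}+\frac{g(y')-g(y'-tv)}{t}\right].$$

*If only one-point sets $F$ are admitted, the right-hand side becomes $\operatorname{dist}(\partial_Cf(x),\partial_Cg(y))$.*

**Proof:** If $K$ is a common Lipschitz constant, then $\Lambda(0)\le\Lambda(\delta)\le\Lambda(0)+2K\delta$. This proves the first assertion.

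For the second, we check that

$$\liminf Q_0(x',y',t,v)=-f^\circ(x,v)-g^\circ(y,-v).\tag{10}$$

The inequality "$\ge$" is clear. Let $c<f^\circ(x,v)$. Every neighborhood of $x$ contains a segment $[z,z+Tv]$, $T>0$, with $f(z+Tv)-f(z)>cT$. For all small $t>0$ and $n=\lfloor T/t\rfloor$, continuity gives $f(z+ntv)-f(z)>cnt$. Hence one of the points $x'=z+jtv$, $0\le j<n$, satisfies $f(x'+tv)-f(x')>ct$. The same argument applies to $g$ and $-v$ with the same small $t$, and (10) follows.

The right-hand side of (10) is the minimum of $\langle v,\cdot\rangle$ over the weak\*-compact convex set $\partial_Cg(y)-\partial_Cf(x)$. By the separation theorem, its supremum over $v\in B$ is the distance of this set from $0$ (compare [13, Lemma 2]). $\square$

Now let $f$ and $g$ be convex. Then $Q_\delta(x,y,t,v)$ is nonincreasing in $t$, and we put

$$D_\delta(v)=\lim_{t\to0+}Q_\delta(x,y,t,v)=\sup_{t>0}Q_\delta(x,y,t,v).$$

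In this case the base points can stay fixed, one direction at a time suffices, and there is an identity for each $\delta$. The proof is a least slope argument in the spirit of [12], carried out for a suitable norm on $X\times X$.

**Theorem 3.** *Let $f,g:X\to(-\infty,+\infty]$ be convex and finite at $x$ and $y$ respectively. Then, for every $\delta>0$,*

$$\sup_{v\in B}D_\delta(v)=\inf\big\{\|x^*-y^*\|+\delta\|x^*\|+\delta\|y^*\|\ \big|\ x^*\in\partial f(x),\ y^*\in\partial g(y)\big\}.$$

*In particular,*

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\lim_{\delta\to0+}\ \sup_{v\in B}D_\delta(v).\tag{11}$$

**Proof:** The inequality "$\le$" follows from the subgradient inequalities. For the converse, suppose that $r=\sup_{v\in B}D_\delta(v)$ is finite, and note that $r\ge D_\delta(0)\ge0$. On $X\times X$ define

$$\begin{aligned}
H(h,k)&=f(x+h)-f(x)+g(y-k)-g(y),\\
N(h,k)&=\inf_{l\in X}\max\{\|l\|,\ \|h-l\|/\delta,\ \|k-l\|/\delta\}.
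\end{aligned}$$

The function $H$ is convex and $N$ is a continuous norm. If $N(h,k)<t$, then $h/t,k/t\in v+\delta B$ for some $v\in B$, so $H(h,k)\ge-rt$. Therefore $H+rN$ attains its minimum, zero, at the origin.

By the Moreau–Rockafellar sum rule, $H$ has a subgradient $(x^*,-y^*)$ at the origin such that

$$|\langle h,x^*\rangle-\langle k,y^*\rangle|\le rN(h,k)\quad\text{for all }h,k\in X.$$

Then $x^*\in\partial f(x)$ and $y^*\in\partial g(y)$. Substituting $h=v+\delta a$ and $k=v+\delta b$, and taking the supremum over $v,a,b\in B$, gives $\|x^*-y^*\|+\delta\|x^*\|+\delta\|y^*\|\le r$. $\square$

If $f$ and $g$ are also continuous at $x$ and $y$, they are Lipschitz near these points, and we can put $\delta=0$ in (11). The distance is then

$$\sup_{\|v\|=1}\max\{0,D_0(v),D_0(-v)\}.$$

The maximum is the distance from $0$ to the interval $[D_0(-v),-D_0(v)]$, which is the subdifferential at $0$ of $t\mapsto f(x+tv)+g(y-tv)$. By the one-dimensional result [13, Theorem 1], it equals the lower limit in (2). This recovers Veselý's formula.

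One might hope to put the supremum over $v$ in front of the limit in (11), as it stands in (2). One might also hope to replace the finite sets in (6) by the whole ball, as in the slope formulas. The last theorem determines the spaces in which each change is possible.

**Theorem 4.** *Let $X$ be a real normed linear space.*

(i) *The formula*

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\sup_{v\in B}\ \lim_{\delta\to0+}D_\delta(v)\tag{12}$$

*holds for all lower semicontinuous convex $f,g$ and all $x,y$ with $\partial f(x)\ne\emptyset\ne\partial g(y)$ if and only if $X$ is a reflexive Banach space.*

(ii) *The formula*

$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\lim_{\delta\to0+}\ \liminf_{\substack{x'\to_f x,\ y'\to_g y\\ t\to0+}}\ \sup_{v\in B}Q_\delta(x',y',t,v)\tag{13}$$

*holds for all $f,g$ finite at $x,y$ if $X$ is finite-dimensional. If $X$ is infinite-dimensional, it fails for $g=0$ and some Lipschitz function $f$.*

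**Proof:** (a) Let $X$ be reflexive. The right-hand side of (12) is nonnegative, and by (11) it does not exceed the distance. Let $0<r<\operatorname{dist}(\partial f(x),\partial g(y))$. Separate the convex set $\partial f(x)-\partial g(y)$ from the open ball of radius $r$ in $X^*$. By reflexivity, we obtain $v\in B$ such that $\langle v,x^*-y^*\rangle\le-r$ for all $x^*\in\partial f(x)$ and $y^*\in\partial g(y)$.

Consider the sum of one-sided directional derivatives $P(u,w)=f'_+(x,u)+g'_+(y,-w)$. It is sublinear, and its continuous linear minorants are exactly the pairs $(x^*,-y^*)$ with $x^*\in\partial f(x)$ and $y^*\in\partial g(y)$. Since such pairs exist, their supremum is the lower semicontinuous hull $\overline P$ of $P$. We have $D_\delta(v)=-\inf\{P(u,w)\mid u,w\in v+\delta B\}$, so

$$\lim_{\delta\to0+}D_\delta(v)=-\overline P(v,v)\ge r.$$

This proves (12).

(b) Suppose that $X$ is not a reflexive Banach space. Take $e\in X$ and $\xi\in X^*$ with $\langle e,\xi\rangle=1$. Then $Y=\ker\xi$ is not a reflexive Banach space either. We first find two disjoint nonempty bounded closed convex sets $A_1,A_2\subset Y$ at distance zero. Constructions of this type are classical; compare [7].

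If $Y$ is complete, James's theorem [6] gives a functional $\eta\in Y^*$ of norm one that does not attain its norm. Take $A_1=B\cap Y$ and $A_2=\{h\in 2B\cap Y\mid\langle h,\eta\rangle=1\}$.

If $Y$ is incomplete, let $\widehat Y$ be its completion. Choose $z\in\widehat Y\setminus Y$ and a functional $\eta$ of norm one on $\widehat Y$. The set

$$C=\{h\in\widehat Y\mid\|h\|\le1,\ \|h\|\le2\langle h,\eta\rangle\}$$

is closed and convex, has nonempty interior, and satisfies $C\cap(-C)=\{0\}$. Take $A_1=Y\cap(z+C)$ and $A_2=Y\cap(z-C)$. These sets are disjoint, and $z$ belongs to the closure of each of them in $\widehat Y$.

In both cases the convex cones $K_i=\{s(e+a)\mid s\ge0,\ a\in A_i\}$ are closed, because $e+A_i$ is a bounded closed subset of the hyperplane $\{\xi=1\}$. Also $K_1\cap K_2=\{0\}$. Put $f=-\xi$ on $K_1$ and $g=0$ on $-K_2$, with the value $+\infty$ elsewhere, and let $x=y=0$. Then $-\xi\in\partial f(0)$ and $0\in\partial g(0)$.

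If $v\ne0$ and $\delta$ is small, the ball $v+\delta B$ misses $K_1$ or $K_2$, so $D_\delta(v)=-\infty$. Moreover, $0\le D_\delta(0)\le\delta\|\xi\|$. Thus the right-hand side of (12) is $0$.

On the other hand, choose $u_n\in e+A_1$ and $w_n\in e+A_2$ with $\|u_n-w_n\|\to0$. For $x^*\in\partial f(0)$ and $y^*\in\partial g(0)$ we have $\langle u_n,x^*\rangle\le-1$ and $\langle w_n,y^*\rangle\ge0$. Hence

$$\langle u_n,y^*-x^*\rangle\ge1+\langle u_n-w_n,y^*\rangle\to1.$$

The distance is therefore at least $1/\sup_n\|u_n\|>0$, and (12) fails.

(c) Let $X$ be finite-dimensional, and let $F$ be a finite $\delta$-net in $B$. Then $\sup_{v\in B}Q_\delta\le\max_{v\in F}Q_{2\delta}$. So the lower limit in (13) lies between $\Lambda(\delta)$ and $\Lambda(2\delta)$, and (13) follows from (6).

(d) Let $X$ be infinite-dimensional. Take a normalized basic sequence $(e_n)$ in $X$, and extend its coordinate functionals to a bounded sequence $(e_n^*)$ in $X^*$. Define the equivalent norm

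$$\nu(z)=\max\Big\{\tfrac12\|z\|,\ \sup_{m\ne n}\langle z,e_m^*-e_n^*\rangle\Big\},$$

and put $f=-\nu$, $g=0$, $x=y=0$. Every $x'$ is a nonnegative multiple of some unit vector $v$, and then $Q_0(x',y',t,v)=\nu(v)\ge1/2$ for all $t>0$. So the slope of $f$ is at least $1/2$ everywhere, and the right-hand side of (13) is at least $1/2$.

Let $F\subset B$ be finite and let $\varepsilon>0$. Since $(e_n^*)$ is bounded, there are $m\ne n$ with $|\langle v,e_m^*-e_n^*\rangle|<\varepsilon$ for all $v\in F$. At $x'=s(e_m-e_n)$, $s>0$, the functional $e_m^*-e_n^*$ has the value $2s$, while all other terms in the definition of $\nu$ are at most $s$. These terms have a common Lipschitz constant, so $\nu=e_m^*-e_n^*$ near $x'$. Hence $\max_{v\in F}Q_0(x',0,t,v)<\varepsilon$ for all small $t$. Since $s$ and $\varepsilon$ can be arbitrarily small, Corollary 3 gives $\operatorname{dist}(\partial f(0),0)=0$, and (13) fails. $\square$

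**Remark.** Formula (6) has three features that are absent from (2), and none of them can be omitted. In the following examples $x=y=0$, and $\mathbf R^2$ carries the Euclidean norm.

(a) *The directions must be perturbed, even for convex functions.* Let $C\subset\mathbf R^2$ be the closed disc with center $(0,1)$ and radius $1$. Put $f(z)=-z_1$ and $g(z)=0$ on $C$, and $f=g=+\infty$ elsewhere. The subdifferentials $\{-1\}\times(-\infty,0]$ and $\{0\}\times(-\infty,0]$ have distance $1$. Since $C\cap(-C)=\{0\}$, we have $Q_0(0,0,t,v)=-\infty$ for $v\ne0$, and so $\Lambda(0)=0$.

(b) *The number of directions cannot be bounded.* Let $f=-\|\cdot\|$ and $g=0$ on $\mathbf R^2$. By (13) the distance is $1$. If $F$ has at most $k$ elements, $k\ge2$, there is a unit vector $e$ with $\langle v,e\rangle\le\cos(\pi/k)$ for all $v\in F$. Taking $x'=se$ with $s\to0+$ and $t/s\to0$, we see that such sets $F$ yield at most $\cos(\pi/k)<1$ in (6).

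(c) *The base points must move.* On $\mathbf R$ let $f(z)=z+z^2\sin(1/z)$, $f(0)=0$, and $g=0$. Since $f'(1/(2\pi n))=0$ for all $n\ge1$, the distance is $0$ by Corollary 3. With $x'=0$ fixed, (6) would give $|f'(0)|=1$.

**References**

[1] Clarke F.H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] Drusvyatskiy D., Ioffe A.D., Lewis A.S., *Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria*, Math. Program. **185** (2021), 357–383.

[3] Ekeland I., *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[4] Ioffe A.D., *Approximate subdifferentials and applications 3: the metric theory*, Mathematika **36** (1989), 1–38.

[5] Ioffe A.D., *Metric regularity and subdifferential calculus*, Russian Math. Surveys **55** (2000), 501–558.

[6] James R.C., *Characterizations of reflexivity*, Studia Math. **23** (1964), 205–216.

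[7] Klee V.L., *Convex sets in linear spaces II*, Duke Math. J. **18** (1951), 875–883.

[8] Kruger A.Y., *Stationarity and regularity of real-valued functions*, Appl. Comput. Math. **5** (2006), 79–93.

[9] Mordukhovich B.S., Shao Y., *Nonsmooth sequential analysis in Asplund spaces*, Trans. Amer. Math. Soc. **348** (1996), 1235–1280.

[10] Rockafellar R.T., *Generalized directional derivatives and subgradients of nonconvex functions*, Canad. J. Math. **32** (1980), 257–280.

[11] Rockafellar R.T., Wets R.J.-B., *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[12] Simons S., *The least slope of a convex function and the maximal monotonicity of its subdifferential*, J. Optim. Theory Appl. **71** (1991), 127–136.

[13] Veselý L., *The distance between subdifferentials in the terms of functions*, Comment. Math. Univ. Carolin. **34** (1993), 419–424.
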